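# Minimax-SARSA Learners at a Two-Route Fork: Nash Bargaining or Taking Turns

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax learner acts as though the other agent were hostile. When two such learners share a car that moves only if they steer alike, they must still settle on a route, and we ask which one. We answer this for minimax-SARSA at a fork with two routes and a third, penalised action. The agents start with their one-step rewards in their tables and use constant learning rates. The exploration rate tends to zero first, and the learning rates afterwards. Apart from boundary cases, there are two outcomes. If Nash's bargaining solution is one of the routes, the agents take that route almost all the time, whatever their discount factors and the ratio of their learning rates. If it is a lottery, they take turns, and each agent gets its preferred route for a share of the time inversely proportional to its own learning rate. Minimax-Q, once near its limit, ignores the route rewards altogether.

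## 1 Introduction

Minimax-Q [Littman, 1994] treats the other agent as an adversary and converges to the minimax values [Szepesvári and Littman, 1999]. Banerjee, Sen and Peng [2001] introduced an on-policy variant, minimax-SARSA, which chooses actions in the same way but backs up the joint action actually played next. They gave a convergence theorem for an opponent that becomes greedy in the limit. They also ran both rules in a general-sum domain, *tightly coupled navigation*, where each agent holds a steering wheel and the car moves only when the wheels agree. They remark that the agents have to compromise on a path, but their experiments measure distance from the minimax tables.

In this paper we ask which compromise is reached. At first sight there should be none. A maximin agent plans for a partner who blocks the car, and against such a partner all routes are equally good. We show that the on-policy backup breaks this tie systematically.

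Our setting is a single fork with two routes and a penalised third action. One-step rewards are known initially, the learning rates are of order $\alpha$, and the exploration rate $\varepsilon$ tends to zero before $\alpha$ does. We prove that an agreement is overturned when the other route's relative gains, summed over the two agents, are positive, and that it is durable when the sum is negative. This is the first-order condition of the bargaining problem of Nash [1950]. A route that strictly solves that problem is reached within $O(\varepsilon^{-2}\alpha^{-1}\log(1/\alpha))$ steps. If each route overturns the other, the agents alternate, and we compute their shares.

The link between relative concessions and Nash's solution is due to Zeuthen [1930] and Harsanyi [1956]. Young [1993] obtained a generalised Nash solution from best responses to samples, and Nax [2015] obtained near-equal splits from a concession rule. The process to which we reduce minimax-SARSA is an asynchronous form of the payoff-assessment model of Sarin and Vahid [1999]. Banchio and Mantegazza [2022] showed that stale estimates can couple Q-learners.

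The closest selection results concern aspiration learning [Karandikar et al., 1998; Stimpson and Goodrich, 2003], from which we borrow the separation of rare perturbations from ordinary play. Chasparis et al. [2013] prove that it selects payoff-dominant outcomes in coordination games and gives equal shares in symmetric ones. Napel [2003] finds numerically that slow adaptation is an advantage. Our result determines the shares under asymmetric conflict, with a time bound, for an algorithm that has no explicit aspiration or concession rule.

## 2 Tightly Coupled Navigation at a Fork

**Definition 1** *A fork is a two-agent game with one non-terminal state. Each agent steers toward route 1, route 2, or the ditch (action 3). Agent $i$ has discount factor $\gamma_i\in(0,1)$ and reward $r_i$ given by*

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | $R_i(1)$ | $0$ | $-B$ |
| **2** | $0$ | $R_i(2)$ | $-B$ |
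| **3** | $-B$ | $-B$ | $-D$ |

*where $0<R_i(a)\le1<B$ and $D>B/(1-\gamma_i)$. Equal actions end the trip, and a new trip starts at the next step. Unequal actions leave the car at the fork.*

In the domain of Banerjee et al., a stalled car earns the same reward whatever the actions. The penalty $B$ is our addition.

**Definition 2** *Two minimax-SARSA learners keep tables $Q_1,Q_2$ over joint actions. After the joint action $u_t$, they draw $u_{t+1}$ independently. Each plays a maximin strategy of its own table with probability $1-\varepsilon$, and a uniform action otherwise. Each then updates*

$$Q_i(u_t)\leftarrow(1-\alpha_i)Q_i(u_t)+\alpha_i\,[\,r_i(u_t)+\gamma_iQ_i(u_{t+1})\,],\tag{1}$$

*omitting the last term if $u_t$ ends the trip. Here $\alpha_i=\lambda_i\alpha$ for fixed $\lambda_i>0$. A pure maximin action is used whenever one exists, with ties broken in a fixed order. Initially $Q_i=r_i$ on the diagonal and $r_i\le Q_i\le r_i+1$ elsewhere.*

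By induction, the diagonal entries never change, all entries stay in $[-D,1]$, and $Q_i\le r_i+1$.

**Definition 3** *The bargaining solution is the lottery, with probability $p$ on route 1, that maximises $\prod_i\,[\,pR_i(1)+(1-p)R_i(2)\,]$.*

Its disagreement point is the payoff 0 of steering toward different routes forever. Put

$$\rho(a,b)=\frac{R_1(a)}{R_1(b)}+\frac{R_2(a)}{R_2(b)}.\tag{2}$$

The logarithm of the product is concave, with derivative $\rho(1,2)-2$ at $p=0$ and $2-\rho(2,1)$ at $p=1$. The solution is therefore route $b$ if $\rho(a,b)<2$, and a proper lottery if both quantities exceed 2. We exclude the boundary cases $\rho(a,b)=2$. Note that $\rho(1,2)+\rho(2,1)\ge4$.

Throughout,

$$\eta=\varepsilon/3,\qquad \ell=\alpha^{-1}\log(1/\alpha),\qquad g_i(a)=\gamma_iR_i(a).$$

The positive constants $K$ and $c$ depend only on the fork and on $\lambda_1,\lambda_2$, and may change from line to line. We take $\alpha$ sufficiently small. In limits as $\varepsilon\to0$, both $\alpha$ and the horizon parameter $T$ are fixed.

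## 3 Reducing Minimax-SARSA to Four Numbers

### 3.1 Scores

The *scores* of route $a$ are

$$q_1(a)=Q_1(a,3)+B,\qquad q_2(a)=Q_2(3,a)+B.$$

An agent's *aim* is its route with the larger score, with ties broken as in Definition 2. The smaller score is its *reserve*, and the difference is its *lead*. The pair of aims is the *profile*, which is either an *agreement* or a *disagreement*.

**Lemma 1** *With probability tending to one as $\varepsilon\to0$, each agent's maximin strategy is its aim throughout the first $T/\varepsilon^2$ steps.*

**Proof:** Consider the process in which the agents use their aims in place of maximin strategies. Call an update *penalised* if the next joint action contains a 3. Its conditional probability is at most $2\eta$. Let $n=\lceil1/\alpha\rceil$. The probability that some off-diagonal entry has three penalised updates among $n$ consecutive updates is $O(T\varepsilon^{-2}n^2\eta^3)$, which tends to zero. Suppose this does not happen.

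Let $w\ge0$ be the largest amount by which an entry of $Q_i$ falls below $r_i$ within the horizon. An update moves $Q_i-r_i$ toward a target of at least $-\gamma_iw$, or at least $-\gamma_iw-D$ if it is penalised. Unrolling (1) gives

$$w\le\gamma_iw+\frac{2D\alpha_i}{1-(1-\alpha_i)^n}.$$

Hence $w\le K\alpha<\min(B-1,D-B)$. For routes $a,o$ it follows that

$$Q_1(3,3)<Q_1(a,3)<Q_1(a,o).$$

Action 3 of agent 2 thus holds agent 1 to $\max_aQ_1(a,3)$, and a route attaining this maximum guarantees it. Agent 2 is symmetric. The two processes therefore coincide. [QED]

### 3.2 Probes and disturbances

From now on the agents follow their aims. At each step, each agent independently *trembles* in one of two ways, with probability $\eta$ each. It *swerves* to the other route, or it *vetoes* by playing 3. An agent's scores are updated only when its partner vetoes. A change of aim caused at step $t$ first affects the action at step $t+2$.

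Choose $L=O(\ell)$ with $D(1-\alpha_i(1-\gamma_i))^{L-2}\le\alpha^3$ for both $i$. Group trembles into *clusters* by joining any two that are at most $L$ steps apart. Unless stated otherwise, we observe scores and profiles only between clusters.

A cluster consisting of one swerve changes no score. A cluster consisting of one veto is a *probe* of the other agent, and updates that agent's aimed score $q$. Each probe falls on either agent with probability $1/2$, independently of the past. In an agreement on $a$, the next joint action is $(a,a)$, so

$$q\leftarrow q+\alpha_i(g_i(a)-q).\tag{3}$$

In a disagreement, the table entry of the current profile has been multiplied by $1-\alpha_i(1-\gamma_i)$ at least $L-2$ times. On the step before the veto it therefore becomes $\alpha_i\gamma_i(q-B)+O(\alpha^3)$. With $\theta_i=-\alpha_i\gamma_i^2B/(1-\alpha_i\gamma_i^2)$, the probe gives

$$q\leftarrow q+\alpha_i(1-\alpha_i\gamma_i^2)(\theta_i-q)+O(\alpha^4)=q-\alpha_iq+O(\alpha^2).\tag{4}$$

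The state is *settled* if both aimed scores are within $\alpha^2$ of their fixed points for the current profile, $g_i(a)$ or $\theta_i$. A *break* is a probe that ends an agreement, and the agent probed is the *breaker*.

**Lemma 2** *Along an infinite sequence of probes, the following hold.*

*(a) Reserves never increase. An agent that has just changed aim has lead at most $K\alpha$.*

*(b) Agent $i$ can break an agreement on $a$ only if its reserve exceeds $g_i(a)$, and just after the break both its scores exceed $g_i(a)$. If the next probe also falls on $i$, its reserve ends at least $c\alpha$ below its value before the break.*

*(c) Suppose that in a disagreement agent $i$ has lead at most $K\alpha$ and reserve at least $\frac12\min_ag_i(a)$, as a breaker does. Then the disagreement ends within $K$ probes of $i$, and is not settled meanwhile.*

*(d) The expected number of breaks is at most $K/\alpha$. The expected number of unsettled states is bounded by a function of $\alpha$.*

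**Proof:** A probe changes only the larger score, by at most $K\alpha$, which gives (a). The first sentence of (b) follows from (3). By (4), a probe in disagreement lowers a score of at least $\frac12\min_ag_i(a)$ by at least $c\alpha$. This gives the rest of (b), and (c).

Scores are at most 1. By (a) and (b), at most $K/\alpha$ breaks are followed by a probe of the breaker. Each break is so followed with probability $1/2$, which bounds the expected number of breaks. Every second change of profile is a break. While the profile is constant, the state is settled once each agent has been probed $K\ell$ times, and it stays settled. This proves (d). [QED]

A cluster of two trembles is a *disturbance*. It changes each score by at most $K\alpha$ and has one of $\Lambda=4+16L$ patterns. Two kinds will be used.

- In a *refresh* of agent $i$, that agent swerves while its partner vetoes. This applies (3) or (4) to the reserve of $i$.
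- In a *jolt*, agent 2 vetoes and agent 1 vetoes at the next step. Agent 1's aimed score receives a target of at most $-\gamma_1(B-1)$, so from a settled state it falls by at least $c\alpha$. Agent 2's aimed score is updated next.

**Lemma 3** *With probability tending to one as $\varepsilon\to0$, the first $L$ steps contain no tremble, the first $T/\varepsilon^2$ steps contain no cluster of three or more trembles, and every disturbance in them finds the state settled. In time units of $\eta^{-2}$ steps, the disturbances converge to a Poisson process of rate $\Lambda$ with independent uniform patterns.*

**Proof:** A given step starts a probe with probability $(2+o(1))\eta$, a disturbance of a given pattern with probability $(1+o(1))\eta^2$, and a larger cluster with probability $O(\eta^3)$. Successive clusters and the intervals between them are independent. This gives every claim except the one about settled states.

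Whatever the past, a disturbance precedes the next probe with probability $O(\eta)$. By Lemma 2(d), each disturbance therefore finds an unsettled state with probability $O(\eta)$. Their expected number within the horizon is bounded. [QED]

We may thus assume that larger clusters do not occur, that patterns are exactly uniform, and that a disturbance is postponed until the state is settled. A *phase* consists of a disturbance and the probes up to the next one. An initial phase precedes the first disturbance. Every phase ends in a settled state.

## 4 Contesting an Agreement

### 4.1 A single phase

Consider a phase that starts settled on route $b$, and let $a$ be the other route. Write

$$x_i=q_i(a),\quad y_i=q_i(b),\quad g_i=g_i(a),\quad h_i=g_i(b),\quad \rho=\rho(a,b)=\sum_ig_i/h_i.$$

Probes made in $(b,b)$ only move $y_i$ toward $h_i$. So as long as at most $n$ probes have been made in other profiles,

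$$|y_i-h_i|\le K(n+1)\alpha,\qquad x_i\le h_i+K(n+1)\alpha.\tag{5}$$

Imagine the probes of the phase continued forever. An *excursion* is a maximal run of probes made outside $(b,b)$. A *takeover* is an excursion that reaches $(a,a)$ and never ends, and its first visit to $(a,a)$ is the *takeover time*. Let $J$ count the probes made outside $(b,b)$ before that time, or all such probes if there is no takeover.

**Lemma 4** *There is a constant $\delta>0$ such that the following hold.*

*(a) $\Pr(J>n)\le Ke^{-cn}$ for $n\le\delta/\alpha$.*

*(b) If $\rho<2$, a takeover has probability at most $Ke^{-c/\alpha}$.*

*(c) If $\rho>2$, an excursion that reaches $(a,a)$ is a takeover with conditional probability at least $c$, given the history up to its first visit there.*

*(d) The phase ends in an agreement. It ends on $a$ if it contains the takeover time, and on $b$ if $J\le\delta/\alpha$ and there is no takeover.*

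**Proof:** By (5) and Lemma 2(a), the reserves stay at most $h_i+K\alpha$. By Lemma 2(b), at most $K$ breaks of $(b,b)$ can be followed by a probe of the breaker. Hence the number of excursions has an exponential tail.

Each excursion opens with a disagreement, unless the disturbance itself produced $(a,a)$. In that disagreement, the agent aiming at $a$ has lead at most $K\alpha$ and reserve at least $h_i-K\alpha$. By Lemma 2(c), the length of this opening has an exponential tail. When the excursion first reaches $(a,a)$, both leads are at most $K\alpha$. Also $x_i\le h_i+K\alpha$ then, because this bound held when the excursion began and (4) preserves it. Any later disagreement in the excursion begins with a break. We consider two cases.

**Case 1: $\rho<2$.** Stop once $\delta/\alpha$ probes have been made outside $(b,b)$. Until then, (5) puts every aimed score within $K\delta$ of $h_i$. Define

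$$W=\sum_i\frac{x_i-y_i}{\alpha_ih_i}.$$

Its increments are bounded. In a disagreement, a probe of the agent aiming at $a$ changes $W$ by $-1+O(\delta)$, and a probe of the other agent changes it by $1+O(\delta)$. The mean increment is $O(\delta)$. In $(a,a)$, by (3), the mean increment is $(\rho-2)/2+O(\delta)$.

At an excursion's first visit to $(a,a)$ we have $W\le K$. Until the excursion ends we have $W\ge-K$, because only a breaker aims at $b$ and its lead is at most $K\alpha$.

By Lemma 2(c), any block of $K+1$ probes has conditional probability at least $2^{-K}$ of ending the excursion or containing a probe made in $(a,a)$. So, outside an event of probability $Ke^{-cn}$, an excursion that lasts $n$ further probes makes at least $c_0n$ of them in $(a,a)$. The constant $c_0$ does not depend on $\delta$. For small $\delta$, the conditional mean increments then sum to at most $-cn$. Azuma's inequality gives the length of each stopped excursion an exponential tail, conditionally on the past.

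For the total length to reach $n$, either there are more than $\beta n$ excursions, or the first $\beta n$ lengths sum to at least $n$. For a small constant $\beta$, both events have probability at most $Ke^{-cn}$, the second by exponential moments. This proves (a) in this case, and (b).

**Case 2: $\rho>2$.** Some agent, say agent 1, has $g_1>h_1$. Its reserve is below $g_1$, so it never breaks $(a,a)$. Start at an excursion's first visit to $(a,a)$. If $y_2\le g_2$, agent 2 never breaks either, and this is a takeover.

Otherwise, until the excursion ends, agent 1 aims at $a$ and $y_1$ is constant. The score $x_2$ is probed only in $(a,a)$, and $y_2$ only while $y_2\ge x_2$. Therefore

$$g_2<x_2\le h_2+K\alpha,\qquad y_2\ge g_2-K\alpha.\tag{6}$$

Put $w=h_1+2\delta$, with $\delta$ so small that $w<g_1$ and $g_1/w+g_2/(h_2+\delta)>2$. Define

$$Y=\frac{x_1}{\alpha_1w}+\frac1{\alpha_2}\log\frac{x_2}{y_2}.$$

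Its increments are bounded. By (3) and (4), twice its mean increment is

$$\frac{g_1-x_1}{w}+\frac{g_2}{x_2}-1+O(\alpha)\ \text{ in }(a,a),\qquad 1-\frac{x_1}{w}+O(\alpha)\ \text{ in disagreement}.$$

Both are at least $c$ while $x_1\le h_1+\delta$. In that region $\exp(-sY_n+c'n)$ is a supermartingale for suitable constants $s,c'>0$.

When the excursion ends, $x_i\le y_i$ for both agents, so $Y\le y_1/(\alpha_1w)\le Y_0$. The probability that it ends after more than $n$ probes, without $x_1$ having exceeded $h_1+\delta$, is thus at most $e^{-c'n}$. With probability $1/2$ the first probe falls on agent 1 and raises $Y$ by at least $c$. Given that, the probability of ending before $x_1$ exceeds $h_1+\delta$ is at most $e^{-sc}<1$.

After exceeding $h_1+\delta$, the score $x_1$ can fall back to that level only in a disagreement, hence at most once per break. At such a moment

$$Y\ge\frac{h_1+\delta}{\alpha_1w}-K\ge\frac{y_1}{\alpha_1w}+\frac c\alpha.$$

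The excursion then ends before $x_1$ next exceeds $h_1+\delta$ with probability at most $e^{-c/\alpha}$. By Lemma 2(d), all such endings together have probability at most $Ke^{-c/\alpha}$.

This proves (c). It also gives each excursion's contribution to $J$, truncated at $\delta/\alpha$, an exponential tail. Summing as in Case 1 proves (a).

For (d), every disagreement in the phase falls under Lemma 2(c), so none is settled. After the takeover time, $(b,b)$ does not recur. If $J\le\delta/\alpha$ and there is no takeover, the aimed scores stay within $K\delta$ of $h_i$. Since $(g_1,g_2)\ne(h_1,h_2)$, for small $\delta$ the state cannot settle on $a$. [QED]

### 4.2 Waiting for a contest

With $b$ still the incumbent route, call $G_i=h_i-x_i$ the *gap* of agent $i$. A refresh multiplies it by $1-\alpha_i$.

**Lemma 5** *(a) From a settled disagreement, with probability at least $1/2$ one of the next $K\Lambda\ell$ phases ends in an agreement.*

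*(b) Let $\rho(a,b)>2$. From a state settled on $b$ with both gaps at most $M\alpha$, where $M\ge2$, with probability at least $c$ one of the next $K\Lambda\alpha^{-1}\log M$ phases ends on $a$.*

**Proof:** To update the score that was agent $i$'s reserve, a disturbance must make $i$ play that route while its partner vetoes. So either the disturbance is a refresh, or its first tremble acts as a probe that changes the aim of $i$ and its second comes at least two steps later.

(a) Suppose the first tremble of a disturbance changes an aim, creating an agreement on some route $a$. Any second score update then has a target $g_i(a)$ and raises the score concerned. This preserves the agreement, except that for adjacent trembles it may restore the old profile with the reserves untouched. So until an agreement is observed, the profile is constant and the reserves change only by refreshes.

After $K\ell$ refreshes, agent 1's reserve is within $\alpha^2$ of $\theta_1$. The next jolt changes its aim and raises agent 2's aimed score, producing an agreement. By Markov's inequality, these refreshes and this jolt occur within $K\Lambda\ell$ phases with probability at least $1/2$. At the first observed agreement all scores are at most $K\alpha$. By Lemma 2(b), it lasts to the end of the phase.

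(b) By Lemma 4(c) and (d), it suffices to reach $(a,a)$ with probability at least $c$. Until that happens, every phase ends on $b$, and an agent turns to $a$ only during a disturbance or by a break. In either event $y_i\ge h_i-K\alpha$ while it aims at $a$. Thus any change of $x_i$ other than a refresh leaves $G_i\le K_1\alpha$, for a constant $K_1$. After $K\alpha^{-1}\log M$ refreshes of each agent, both gaps are at most $K_1\alpha$ and remain so.

Now wait for a jolt, then $K/\alpha$ refreshes of agent 1, then another jolt, with any other disturbances in between. We claim that a profile other than $(b,b)$ is observed. Suppose not. A jolt changes agent 1's aim if $G_1\le c\alpha$, so $G_1>0$ at the first jolt. While $G_1>0$, no probe in $(b,b)$ changes that aim, so only refreshes change $x_1$. They bring $G_1$ into $(0,c\alpha]$, and the second jolt gives a contradiction.

The whole list of disturbances occurs within $K\Lambda\alpha^{-1}\log M$ phases with probability at least $1/2$. If the profile observed is not already $(a,a)$, the agent still aiming at $b$ has both scores within $K\alpha$ of $h_i$. With probability $2^{-K}$ the next $K$ probes fall on that agent, and Lemma 2(c) produces $(a,a)$. [QED]

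Gaps are bounded, so part (b) always applies with $M=K/\alpha$, giving $K\Lambda\ell$ phases.

## 5 The Compromise

**Theorem 1** *For a fork and learners as in Definitions 1 and 2, let $\phi_a$ be the expected fraction of the first $\lceil T/\varepsilon^2\rceil$ steps at which the car takes route $a$.*

*(a) Suppose $\rho(2,1)<2$, so that the bargaining solution is route 1. Then for all sufficiently small $\alpha$ and all $T>0$,*

$$\limsup_{\varepsilon\to0}\,(1-\phi_1)\le\frac{K\log(1/\alpha)}{\alpha T}+e^{-c/\alpha}.$$

*The same holds with the routes exchanged.*

*(b) Suppose $\rho(1,2)>2$ and $\rho(2,1)>2$, so that the solution is a proper lottery. Label the routes so that agent $a$ prefers route $a$. Then, as $\alpha\to0$ and $T/\ell\to\infty$,*

$$\limsup_{\varepsilon\to0}\left(\Big|\phi_1-\frac{\lambda_2}{\lambda_1+\lambda_2}\Big|+\Big|\phi_2-\frac{\lambda_1}{\lambda_1+\lambda_2}\Big|\right)\longrightarrow0.$$

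**Proof:** Measure time in units of $\eta^{-2}$ steps, so the horizon is $T/9$. By Lemma 3, in the limit each phase has an exponential duration of mean $1/\Lambda$, independent of everything before it. A bounded number of probes takes negligible time, and trembles occupy a negligible fraction of the steps.

**Case 1: $\rho(2,1)<2$.** Then $\rho(1,2)>2$. Let $N=K\Lambda\ell$. By Lemma 5, from any settled state, one of the next $N$ phases ends on route 1 with probability at least $c$.

By Lemma 4, except with probability $p=Ke^{-c/\alpha}$, a phase starting on route 1 has $J\le\delta/\alpha$ and no takeover. It then ends on route 1 and spends negligible time elsewhere. The probability $f_n$ that phase $n$ ends off route 1 therefore satisfies $f_{n+N}\le(1-c)f_n+Np$, whence

$$f_n\le(1-c)^{\lfloor n/N\rfloor}+Np/c.$$

By the Cauchy–Schwarz inequality, the exceptional event contributes expected time at most $\sqrt{2p}/\Lambda$ per phase. Since $N$ is polynomial in $1/\alpha$, the first $m$ phases spend expected time at most $(KN+me^{-c/\alpha})/\Lambda$ off route 1.

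We may assume $T\ge\ell$, since otherwise the bound is trivial. By Chebyshev's inequality, $m=\lceil2\Lambda T/9\rceil$ phases cover the horizon except with probability $K/(\Lambda T)$. Dividing by $T/9$ gives (a).

**Case 2: both quantities exceed 2.** Each route is then strictly preferred by one agent. A *reign* of route $b$ is a maximal run of phases that start settled on $b$. By Lemma 4(d), once an agreement is settled, reigns of the two routes alternate. By Lemma 5, the wait for the first reign and the length of every reign have geometric tails on the scale $\Lambda\ell$.

Let $n_0=\log^2(1/\alpha)$. By Lemma 4(a), $\Pr(J>n_0)$ is smaller than every power of $\alpha$. Fix two consecutive reigns. With probability $1-o(1)$, uniformly in their position, all their phases have $J\le n_0$. Assume this.

By (5), there is $\kappa=Kn_0\alpha$ such that, up to the takeover time, an agent can aim at the challenging route only when its gap is at most $\kappa/2$. Consequently:

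- a gap above $\kappa$ changes only by refreshes, and prevents a takeover;
- a gap of at most $\kappa$ remains at most $\kappa$ until the takeover time.

At the takeover that ends the first of the two reigns, both reserves are within $\kappa$ of the old fixed points. Let $a$ be the new route. Agent $a$ keeps its reserve for the rest of that phase, and the other agent's reserve obeys (6). So the new reign starts with agent $a$'s gap between two positive constants and the other gap at most $K\alpha$.

Agent $a$'s gap falls to $\kappa$ after $(1+o(1))\log(1/\alpha)/\alpha_a$ refreshes. Each phase supplies one with probability $1/\Lambda$, so this takes

$$(1+o(1))\,\Lambda\ell/\lambda_a\tag{7}$$

phases, in probability. The reign cannot end sooner. From then on both gaps are at most $\kappa$. Repeated use of Lemma 5(b) with $M=Kn_0$ ends the reign within $o(\Lambda\ell)$ further phases, in probability.

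Thus (7) gives the length of every reign after the first. By the geometric tails, the error is also $o(\Lambda\ell)$ in mean. The horizon contains $(1+o(1))\Lambda T/9$ phases, and $T/\ell\to\infty$. Reigns of route 1 therefore contain a fraction

$$\frac{1/\lambda_1}{1/\lambda_1+1/\lambda_2}+o(1)$$

of the phases, and reigns of route 2 contain all but $o(1)$ of the rest.

Each duration is independent of the past, so the same fractions hold for time. A phase with $J\le n_0$ that does not end its reign spends negligible time off the reigning route. The remaining phases form a fraction $o(1)$ of all phases, and by the Cauchy–Schwarz inequality they take a fraction $o(1)$ of the time. This proves (b). [QED]

Note that the time scale in part (a) cannot be improved in general. If the agents start with $q_i(2)=g_i(2)$ and $q_i(1)=0$, the argument for (7) keeps them on route 2 for order $\ell/\varepsilon^2$ steps.

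The selection differs from comparing sums or products of rewards. Suppose route 1 pays $(1,\,0.4)$ and route 2 pays $(0.3,\,0.8)$. Route 1 has the larger sum and the larger product. Yet $\rho(2,1)=2.3$, so equally fast learners use it half the time. If agent 2's reward on route 1 is raised to $0.5$, then $\rho(2,1)=1.9$ and they use it almost always. The shares in part (b) do not depend on the rewards, so they are generally not the weights of the Nash lottery.

The effect comes from the on-policy backup. Minimax-Q replaces $Q_i(u_{t+1})$ in (1) by the maximin value of $Q_i$, and behaves quite differently.

**Proposition 1** *For $\varepsilon>0$, the minimax-Q tables of a fork converge almost surely. Started in a sufficiently small neighbourhood of the limit, the law of play does not depend on the rewards $R_i(a)$. Each of the four profiles persists forever from some starting tables in that neighbourhood.*

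**Proof:** Let $V_i=-B/(1-\gamma_i)$. Let $Q_i^*$ equal $r_i$ on the diagonal and $r_i+\gamma_iV_i$ elsewhere. It satisfies the strict inequalities used in Lemma 1 and has value $V_i$, so it is the minimax table. The maximum distance from it never increases, and shrinks by a fixed factor whenever every entry has been updated. This gives convergence.

Near $Q_1^*$, the value is $\max_aQ_1(a,3)$ and the maximin action is the aim. Both entries $Q_1(a,3)$ then have target $-B+\gamma_1\max_aQ_1(a,3)$, which involves no route reward. If one equals $V_1$ and the other is smaller, their order never changes. Agent 2 is symmetric. [QED]

## 6 Conclusion and Future work

At a two-route fork with a penalised third action, rare exploration and small constant learning rates, minimax-SARSA learners adopt Nash's bargaining solution when it is strictly one of the routes. When it is a lottery they take turns, and the slower learner gets the larger share. Neither agent needs to know the other's rewards.

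The theorem does not cover decreasing learning rates, a fixed exploration rate, or tables that have yet to learn the one-step rewards. It also does not cover $B=0$, the reward rule of the original gridworld, where maximin strategies can mix the two routes. These cases remain open, as do forks with more routes and networks of several forks.
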